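# Decompositions of Integer Matrices under the Interleaf Distance Constraint when Closed Leaves May Be Parked

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interleaf distance constraint requires leaves on the same side of a multileaf collimator to stay within distance $c$ of one another. Engelbeen and Fiorini showed that the beam-on time can be minimized under this constraint in polynomial time, and that the linear relaxation is exact. Their constraint also binds the closed leaf pairs. We ask what happens when these may be parked anywhere. For every fixed $c$, the problem becomes APX-hard, even for matrices with entries at most 2. Nevertheless, we give a randomized algorithm, running in expected polynomial time, whose approximation ratio is an absolute constant. If the matrix has $N$ columns and the relaxation has value $LP$, the algorithm also achieves beam-on time $LP+O(\sqrt{N\cdot LP}+cN)$, whatever the number of rows. For fixed $c$, the resulting integrality gap bound $O(\sqrt{N\cdot LP})$ is tight. Both guarantees come from a rounding theorem for acyclic networks. That theorem also shows that every weighted acyclic digraph on $n$ vertices is dominated, on all directed cuts, by one with $O(n/\eta^2)$ arcs, the same topological order, and at most $1+\eta$ times the total weight.

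**Keywords:** Decomposition of integer matrices, multileaf collimator, integrality gap, robust network design, directed cuts.

## 1 Introduction

In step-and-shoot radiation therapy, the dose to be delivered from one direction is described by a non-negative integer matrix $I=(i_{mn})$ of size $M\times N$. The beam is shaped by a multileaf collimator, which has a left and a right leaf for each row. When these stand at positions $\ell_m\le r_m$ in $\{1,\dots,N+1\}$, they expose the columns in $[\ell_m,r_m)$. The row is *open* if $\ell_m<r_m$ and *closed* otherwise. The binary matrix of exposed entries is a *segment*. One has to write $I$ as a combination of segments with non-negative integer coefficients. The sum of the coefficients, called the *beam-on time*, should be as small as possible.

This can be done in polynomial time when all segments are allowed, and also under the *interleaf motion constraint*, which requires $\ell_m\le r_{m\pm1}$; see Baatar *et al.* [5] and Kalinowski [12]. Engelbeen and Fiorini [9] treated the *interleaf distance constraint*

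$$|\ell_m-\ell_{m'}|\le c\quad\text{and}\quad|r_m-r_{m'}|\le c.\tag{1}$$

They reduced the problem to computing one potential in a network. This gives a fast algorithm and an exact linear relaxation.

In their model a closed pair of leaves must be given a position, and (1) applies to it. This convention can be expensive. Take

$$I=\begin{pmatrix}1&1&\cdots&1\\0&0&\cdots&0\end{pmatrix}$$

and $c\ge1$. Both leaves of the first row must stay within distance $c$ of the point where the second row is closed. The beam-on time is therefore at least $N/(2c)$, although $I$ is itself a segment.

We study the problem in which closed pairs may be *parked* anywhere. Given an integer $c$ with $0\le c\le N$, call a segment *admissible* if (1) holds for any two of its open rows. Admissibility depends only on the binary matrix. The minimum separation constraint of [10] exempts closed rows in the same way. For $c=0$, we obtain a device in which two jaws select an interval of columns and each row has a shutter. Letting $\mathcal S_c$ be the set of admissible segments, the problem reads

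$$\text{(BOT-P)}\qquad\min\Big\{\sum_{S\in\mathcal S_c}\alpha_S\ :\ \sum_{S\in\mathcal S_c}\alpha_SS=I,\ \ \alpha_S\in\mathbb Z_+\Big\}.$$

We write $OPT$ for its value and $LP$ for the value with $\alpha_S\in\mathbb R_+$.

Parking destroys the exactness of the relaxation, and it makes the problem APX-hard for every fixed $c$ (Theorem 2.3). Our main result, Theorem 4.4, is that the relaxation remains accurate. For an absolute constant $C$, one can find in expected polynomial time a decomposition whose beam-on time is at most

$$\min\big\{\,C\cdot LP,\ \ LP+C(\sqrt{N\cdot LP}+cN)\,\big\}.$$

Neither bound involves $M$. For fixed $c$ we get $OPT-LP=O(\sqrt{N\cdot LP})$. Matrices with sufficiently many rows attain this order for values of $LP$ ranging from order $N$ to order $N^2$ (Theorem 2.4). We make no attempt to optimize $C$.

We have not found (BOT-P) in the literature, but several known results are close to it. For $M=2$ and $c=0$ the admissible segments are the rectangles, and Engel [8] solved that case exactly. For $c=0$ and arbitrary $M$, the problem is one of single-commodity robust network design on a transitive tournament with unit costs. Cacchiani *et al.* [6] study the undirected version.

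Known tools come close to a constant ratio. Yao [16] and Alon and Schieber [2] showed that on $n$ ordered points, $O(n)$ forward arcs suffice to join each point to each later point in $O(\alpha(n))$ steps, where $\alpha$ is the inverse Ackermann function. Rerouting a fractional solution along these arcs and rounding up gives ratio $O(\alpha(N))$ for $c=0$. Their bound on the number of steps is optimal, so we need a different argument.

Our rounding theorem also gives a one-sided form of directed cut sparsification (Corollary 4.2). Two-sided sparsifiers of acyclic digraphs may need quadratically many arcs. Nearly linear ones exist for balanced digraphs (see Cen *et al.* [7]) and for unweighted tournaments (Yoshida [17]). Like Yoshida, we bound a random supremum by exploiting the order of the vertices. Our statement allows arbitrary weights and has no logarithmic factor, but it is one-sided and may use new forward arcs.

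Section 2 models the problem by flows and proves the two negative results. Section 3 studies the dual program, which has one potential per row, and shows that its solutions correlate little with random signs. Section 4 derives the algorithms. Throughout, $|x|$ is the sum of the entries of a non-negative vector $x$, logarithms and entropies are in base 2, and constants in $O(\cdot)$ are absolute unless $c$ is said to be fixed.

## 2 Modeling the Problem

### 2.1 Frames and Flows

As in [5, 9], let $\delta_{mn}=i_{mn}-i_{m,n-1}$ for $1\le n\le N+1$, with $i_{m0}=i_{m,N+1}=0$. We identify an interval $[\ell,r)$ with its incidence vector and with the arc $(\ell,r)$. A weighted family of intervals sums to row $m$ exactly when, regarded as a flow, it has net outflow $\delta_{mn}$ at each position $n$. Recall also that a non-negative integer row is a sum of as many intervals as the sum of its positive differences [5].

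A *window* is a set $W_a=\{a,\dots,a+c\}\cap\{1,\dots,N+1\}$. A *frame* is a pair $F=(a,b)$ with $1\le a\le b\le N+1$. It *offers* the nonempty intervals $[\ell,r)$ with $\ell\in W_a$ and $r\in W_b$. Non-negative weights $x$ on the frames *carry* a row vector if that vector can be written as $\sum_{F,J}f_{F,J}\,J$, where $J$ ranges over the intervals offered by $F$ and

$$f\ge0,\qquad\sum_Jf_{F,J}\le x_F\quad\text{for all }F.$$

They carry it *integrally* if $f$ can be chosen integral.

**Observation 2.1.** *$LP$ is the minimum of $|x|$ over the weights $x$ that carry every row of $I$. $OPT$ is the minimum over the integer weights that carry every row integrally. Given $x$ and the coefficients $f$, a decomposition can be found in polynomial time.*

*Proof.* All open rows of a nonzero admissible segment are offered by the frame $(\min\ell_m,\min r_m)$, the minima being over open rows. Conversely, fix a frame $F$. For each row, schedule its intervals one after another in the time span $[0,x_F]$. Cut this span whenever some row changes its interval or closes. Each piece is an admissible segment, and the durations are integers if $x$ and $f$ are integral. □

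In particular, $LP$ is the value of a linear program of polynomial size.

### 2.2 Hardness

Let $G=(V,E)$ be a graph without isolated vertices, and put $w=2c(|V|+|E|)+1$. Choose *terminal* positions, spaced $w$ apart, in the following order: $s_v$ for $v\in V$, then $z$, then $p_e$ for $e\in E$. The matrix $I_G$ has one row for each edge $e=uv$, namely

$$[s_u,z)+[s_v,p_e)=[s_v,z)+[s_u,p_e).$$

**Proposition 2.2.** *For $I_G$ we have $OPT=|E|+\tau(G)$, where $\tau(G)$ is the minimum size of a vertex cover.*

*Proof.* Given a vertex cover, assign each edge to one of its ends in the cover. For each $v$ in the cover, one segment delivers $[s_v,z)$ to all rows assigned to $v$. One further segment completes each row.

Conversely, take a decomposition into $t\le|V|+|E|$ segments with coefficient 1, and choose a frame for each. Merge intersecting windows of these frames into clusters. A cluster has diameter at most $2tc<w$, so it contains at most one terminal. Every terminal is the end of some interval, and thus lies in a cluster. Form a multigraph on the clusters, with one edge for each segment, joining the clusters of its two windows.

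The differences of any row sum to zero over each component of this multigraph. Hence, for $e=uv$, the component of $z$ contains $s_u$ or $s_v$, and so does the component of $p_e$. The set $R$ of those $v$ for which $s_v$ lies in the component of $z$ is therefore a vertex cover. Every other component with a terminal contains some $s_v$ with $v\notin R$. So the $|V|+|E|+1$ terminals lie in at most $1+|V|-|R|$ components, and $t\ge|E|+|R|$. □

Vertex cover is APX-hard in cubic graphs [1], where $|E|\le3\tau(G)$. The proof above converts a $(1+\eta)$-approximate decomposition into a $(1+4\eta)$-approximate cover. This gives the following.

**Theorem 2.3.** *For every fixed $c\ge0$, (BOT-P) is APX-hard, even for matrices with entries in $\{0,1,2\}$.* □

For example, when $c=0$ the triangle yields

$$I_G=\begin{pmatrix}1&2&2&1&0&0\\1&1&2&1&1&0\\0&1&2&1&1&1\end{pmatrix}.$$

Here $OPT=5$. Weight $1/2$ on each of the nine intervals $[s_v,z)$ and $[s_v,p_e)$ with $v\in e$ shows that $LP\le9/2$.

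### 2.3 A Large Integrality Gap

The next construction uses the familiar argument for the Gale–Berlekamp switching game [3].

**Theorem 2.4.** *For all $c\ge0$, $q\ge1$ and even $k\ge2$, there is a matrix with $N=\Theta((c+1)qk)$ columns such that*

$$LP=\frac{qk^2}2\qquad\text{and}\qquad OPT-LP\ge\frac{q\,(k^{3/2}-16k)}{36}.$$

*In particular, $OPT-LP=\Omega\big(\sqrt{N\cdot LP/(c+1)}\big)$ for these matrices when $k$ is large.*

*Proof.* First let $q=1$. Choose $k$ *sources* followed by $k$ *sinks*, spaced $2c+1$ apart. For each nonempty set $A$ of sources and each nonempty set $B$ of sinks, both of even size, create the integer row

$$\tfrac12\sum_{u\in A,\,v\in B}[u,v).$$

Weight $1/2$ on each frame $(u,v)$ carries all rows. The row that uses all sources and sinks has an entry $k^2/2$. Hence $LP=k^2/2$.

Consider integer frame weights of total $k^2/2+g$ that carry all rows integrally. Call a frame *direct* if its left window contains a source $u$ and its right window contains a sink $v$. Let $y_{uv}$ be the total weight of these frames, and let $y_0$ be the weight of all frames that are not direct.

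The flow of the row $(A,B)$ splits into $|A||B|/2$ unit paths from $A$ to $B$. A path with a single interval uses a direct frame for its two ends. A longer path uses a frame that is not direct, because no position is within distance $c$ of both a source and a sink. Writing $y(A,B)=\sum_{u\in A,v\in B}y_{uv}$, we get

$$y(A,B)+y_0\ge|A||B|/2.$$

In the row that uses all sources and sinks, at most $g$ paths have more than one interval. So the direct frames weigh at least $k^2/2-g$, and $y_0\le2g$.

Put $Z_{uv}=y_{uv}-1/2$. The entries of $Z$ sum to at most $g$. For arbitrary $A$ and $B$, dropping at most one element from each shows that $Z(A,B)\ge-2g-k$. For sign vectors $\sigma$ and $\tau$, the entries with $\sigma_u\tau_v=-1$ form two rectangles. Therefore

$$\sigma^TZ\tau\le g+4(2g+k).$$

On the other hand, $|Z_{uv}|\ge1/2$ for all $u,v$. Choose $\tau$ uniformly at random, and then choose the best $\sigma$. Khintchine's inequality $\mathbb E|\sum_v a_v\tau_v|\ge\|a\|_2/\sqrt3$ gives an expected value of at least $k^{3/2}/4$. Thus $9g+4k\ge k^{3/2}/4$, as required.

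For general $q$, arrange $q$ copies block-diagonally, separated by $c+1$ zero columns. No admissible segment can serve two copies, so both $LP$ and $OPT$ are multiplied by $q$. □

## 3 Potentials in Ordered Networks

### 3.1 The Dual Program

Let $V$ be a linearly ordered set of $n$ points. An *arc* is any pair $(u,v)$ with $u<v$. Non-negative arc weights $x$ *route* a vector $\delta\in\mathbb R^V$ if some flow $0\le f\le x$ has net outflow $\delta$. When $c=0$, (BOT-P) asks for integer weights of minimum total that route the difference vectors of all rows.

A set $U\subseteq V$ *cuts* the arc $(u,v)$ if $u\in U$ and $v\notin U$. Let $\chi_U$ be the incidence vector of the arcs it cuts, and define the polytope

$$\mathcal D=\Big\{d=\sum_{U\subseteq V}\lambda_U\chi_U\ :\ \lambda\ge0,\ \ d(e)\le1\text{ for every arc }e\Big\}.$$

**Lemma 3.1.** *Suppose that $x$ routes each of $\delta_1,\dots,\delta_M$. For $y\ge0$, let $\rho(y)$ be the minimum of $|z|$ over all $z\ge0$ such that $y+z$ routes each of them. Then*

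$$\rho(y)\le\max_{d\in\mathcal D}\langle x-y,d\rangle.$$

*Proof.* For potentials $\pi_1,\dots,\pi_M\in\mathbb R^V$, put $d_\pi(u,v)=\sum_m(\pi_m(u)-\pi_m(v))_+$. By linear programming duality,

$$\rho(y)=\max\Big\{\sum_m\langle\delta_m,\pi_m\rangle-\langle y,d_\pi\rangle\ :\ d_\pi\le1\Big\}.$$

Decomposing each potential into its upper level sets shows that $d_\pi\in\mathcal D$. If $f_m\le x$ is a flow for $\delta_m$, then $\langle\delta_m,\pi_m\rangle=\sum_{u<v}f_m(u,v)(\pi_m(u)-\pi_m(v))$. Hence $\sum_m\langle\delta_m,\pi_m\rangle\le\langle x,d_\pi\rangle$. □

The polytope $\mathcal D$ does not depend on $M$. To show that a random rounding $y$ of $x$ makes $\rho(y)$ small, we prove that $\mathcal D$ behaves like a set of dimension $O(n)$.

### 3.2 An Entropy Bound

Let $(U_i)$ be a finite indexed family of random subsets of $V$, with any joint distribution. Let $X_e$ be the number of indices $i$ such that $U_i$ cuts $e$. The family is *light* if $\mathbb EX_e^2\le2$ for every arc $e$.

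We say that $U$ *cuts* a set $Q\subseteq V$ if it cuts an arc with both ends in $Q$. In that case it cuts an arc between consecutive points of $Q$. For a light family, Minkowski's inequality therefore gives

$$\mathbb E\big[(\text{number of $i$ such that $U_i$ cuts }Q)^2\big]\le2|Q|^2.\tag{2}$$

If $U$ does not cut $Q$, then $U\cap Q$ is a final segment of $Q$, and it is determined by its size.

Give each index $i$ an infinite string of fair bits, independently of everything else. Let $G$ be a fixed graph on $V$ whose closed neighborhoods $\Gamma(v)$ have at most $D$ points, where $D\ge2$ is a power of two. The *label* of $i$ consists of the first $14\log D$ bits of its string. The *view* from $v$ is the multiset

$$\Lambda_v=\big\{(\text{label of }i,\ U_i\cap\Gamma(v))\ :\ U_i\text{ cuts }\Gamma(v)\big\}.$$

**Lemma 3.2.** *There is an absolute constant $C_0$ such that, for every light family, the joint entropy of the views is at most $C_0(n-1)\log(4D)$.*

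The proof recurses on every fourth point. The logarithm of the neighborhood size doubles at each step, while the number of points is divided by four.

*Proof.* We use induction on $n$. For $n=1$ the only view is empty, so let $n\ge2$.

Divide $V$ into *cells* of four consecutive points, the last one possibly smaller. Represent each cell by its first point, and let $V'$ be the set of representatives. Join two cells if some $\Gamma(v)$ meets both. Each cell meets at most $4D$ of the sets $\Gamma(v)$. Hence the closed neighborhoods $\Gamma'(\beta)\subseteq V'$ of the new graph have at most $D'=4D^2$ points.

The family $(U_i\cap V')$ is light. Let $\Lambda'$ denote its views, formed with the same random strings and with labels of length $14\log D'$. Since $|V'|-1\le(n-1)/4$ and $\log(4D')=2\log(4D)$, induction gives

$$H(\Lambda')\le\tfrac12C_0(n-1)\log(4D).$$

It suffices to give a prefix-free description, of expected length $O(n\log D)$, that together with $\Lambda'$ determines all views $\Lambda_v$. The lemma then follows for $C_0$ large enough.

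*Records.* For each $i$ such that $U_i$ cuts $V$, and each cell $\beta$ on which membership in $U_i$ is not constant, we write a *record* in the list of $\beta$. It consists of

- the label of $i$,
- the set $U_i\cap\beta$, and
- the number $|U_i\cap\Gamma'(\beta)|$.

A record takes $O(\log D)$ bits. If $U_i$ cuts $k\ge1$ arcs between consecutive points of $V$, then membership changes at most $2k+1\le3k$ times along $V$. The expected number of records is thus at most $3\sqrt2\,n\le5n$. Including separators, the lists have expected length $O(n\log D)$.

*Decoding.* Fix $v$. Let $\mathcal B$ be the set of cells that meet $\Gamma(v)$, and let $Q'$ be the set of their representatives. Note that $Q'\subseteq\Gamma'(\beta)$ for every $\beta\in\mathcal B$. Let $J_v$ be the set of indices that contribute, for some $\beta\in\mathcal B$, a record to the list of $\beta$ or an entry to $\Lambda'_\beta$.

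Every $i$ such that $U_i$ cuts $\Gamma(v)$ belongs to $J_v$. Indeed, if $i$ has no record in a cell of $\mathcal B$, then $U_i$ is constant on each of these cells. It then cuts $Q'$, and $i$ contributes to $\Lambda'_\beta$.

Call $v$ *bad* if two indices in $J_v$ have the same label. Suppose that $v$ is not bad, so that each $i\in J_v$ is recognized by its label. We first recover $U_i\cap Q'$. If $i$ occurs in $\Lambda'_\beta$ for some $\beta\in\mathcal B$, we read this set there. Otherwise $i$ has a record in some $\beta\in\mathcal B$, and $U_i$ does not cut $\Gamma'(\beta)$. The recorded size then determines $U_i\cap\Gamma'(\beta)$, and hence $U_i\cap Q'$.

Next consider any cell $\beta\in\mathcal B$. If $i$ has a record there, it gives $U_i\cap\beta$. If not, then $U_i$ is constant on $\beta$, because $U_i$ cuts $V$, and the representative gives the answer. We have recovered $U_i\cap\Gamma(v)$ for all $i\in J_v$, and so we know $\Lambda_v$.

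*Corrections.* We write one bit for each $v$, saying whether it is bad. For bad $v$ we list $\Lambda_v$ in full, using $O(D)$ bits per entry. To bound the cost, apply (2) to the sets $\Gamma'(\beta)$:

$$\sum_v\mathbb E|J_v|\le4D\,(5n+\sqrt2\,D'n)=O(nD^3).$$

Given the family, $v$ is bad with probability at most $\min\{1,|J_v|^2D^{-14}\}\le|J_v|D^{-7}$. Hence $\sum_v\Pr(v\text{ bad})=O(nD^{-4})$. By (2) and the Cauchy–Schwarz inequality, the expected number of listed entries is at most

$$\Big(\sum_v\Pr(v\text{ bad})\Big)^{1/2}\Big(\sum_v\mathbb E|\Lambda_v|^2\Big)^{1/2}=O(n/D).$$

The corrections therefore cost $O(n)$ bits in expectation. □

Let $Y_e=1$ if $X_e\ge1$ and $Y_e=0$ otherwise. For a set $S$ of arcs, write $Y_S=(Y_e)_{e\in S}$.

**Corollary 3.3.** *For a light family and any set $S$ of arcs, $H(Y_S)=O\big(n\log(2+|S|/n)\big)$.*

*Proof.* Assume $S\ne\varnothing$ and put $g=\lceil|S|/n\rceil$. Replace each point by consecutive copies, and distribute its arcs of $S$ so that each copy receives at most $g$ of them. This needs at most $n+2|S|/g\le3n$ points. Let $U_i$ contain all copies of each of its points; the family stays light. Apply Lemma 3.2 to the graph formed by $S$, with $D$ the least power of two exceeding $g$. The view from $u$ determines $X_e$ for each arc $e\in S$ leaving $u$. □

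### 3.3 Correlation with Random Signs

Let $\varepsilon$ be a vector of independent uniform signs. We need two standard facts. The first is the contraction principle [13, Section 4.2]: if $T$ is a bounded set of vectors and $\psi$ is $L$-Lipschitz, then

$$\mathbb E\sup_{p\in T}\sum_e\varepsilon_e\psi(p_e)\le L\,\mathbb E\sup_{p\in T}\sum_e\varepsilon_ep_e.$$

The second, in the spirit of Russo and Zou [15], is that every finitely valued random vector $Z$, however it depends on $\varepsilon$, satisfies

$$\mathbb E\langle\varepsilon,Z\rangle\le\sqrt{2H(Z)\,\mathbb E\|Z\|_2^2}.\tag{3}$$

To see this, let $\theta>0$ and let $z$ be a value of $Z$. Jensen's inequality gives

$$\exp\big(\theta\,\mathbb E[\langle\varepsilon,z\rangle\mid Z=z]\big)\le\frac{\exp(\theta^2\|z\|_2^2/2)}{\Pr(Z=z)}.$$

Take logarithms, average over $z$, and optimize $\theta$.

Applying (3) once would lose a logarithmic factor. We avoid the loss by chaining, borrowing ideas from Haussler [11] and Asadi, Abbe and Verdú [4].

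**Theorem 3.4.** *There is an absolute constant $C_1$ such that, for every set $E$ of arcs on $n$ ordered points,*

$$\mathbb E\max_{d\in\mathcal D}\sum_{e\in E}\varepsilon_ed(e)\le C_1\sqrt{n|E|}.$$

*Proof.* Put $s=|E|$. We may assume $s>n$, since the sum is at most $s$. The function $\psi(p)=-\ln(1-p)$ is 3-Lipschitz on $[0,1-\exp(-1)]$. By contraction, it suffices to bound

$$\mathbb E\max_{d\in\mathcal D}\sum_{e\in E}\varepsilon_e\big(1-\exp(-d(e))\big).\tag{4}$$

For each value of $\varepsilon$, choose a maximizer $d=\sum_U\lambda_U\chi_U$. Form a family indexed by the subsets $U$ of $V$. Independently for each $U$, its member is $U$ with probability $1-\exp(-\lambda_U)$, and is empty otherwise. Given $\varepsilon$, each $X_e$ is a sum of independent Bernoulli variables with total mean at most 1, so $\mathbb E[X_e^2\mid\varepsilon]\le2$. The family is therefore light. Moreover $\mathbb E[Y_e\mid\varepsilon]=1-\exp(-d(e))$. Thus (4) equals $\mathbb E\langle\varepsilon,Y\rangle$, where $Y=Y_E$.

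Order $E$ greedily, choosing $e_k$ to maximize

$$h_k=H(Y_{e_k}\mid Y_{e_1},\dots,Y_{e_{k-1}}).$$

The sequence $h_k$ is non-increasing. Let $S_j$ consist of the first $\min\{2^jn,s\}$ arcs. By Corollary 3.3, $H(Y_{S_j})=O((j+1)n)$. If $k=2^jn<s$, then every $e\in E$ satisfies

$$H(Y_e\mid Y_{S_j})\le h_{k+1}\le H(Y_{S_j})/k=O\big((j+1)2^{-j}\big).$$

Put $Z_j=\mathbb E[Y\mid Y_{S_j}]$. The variance of a bit is at most its entropy. By orthogonality of conditional expectations,

$$\mathbb E\|Z_{j+1}-Z_j\|_2^2\le\mathbb E\|Y-Z_j\|_2^2=O\big(s(j+1)2^{-j}\big).$$

The vector $Z_{j+1}-Z_j$ is a function of $Y_{S_{j+1}}$, so its entropy is $O((j+1)n)$. Also $\|Z_0\|_2^2\le s$ and $H(Z_0)=O(n)$. Apply (3) to each term of the finite sum $Y=Z_0+\sum_j(Z_{j+1}-Z_j)$. This gives

$$\mathbb E\langle\varepsilon,Y\rangle=O\Big(\sqrt{ns}\,\sum_{j\ge0}(j+1)2^{-j/2}\Big)=O(\sqrt{ns}).\qquad\square$$

## 4 Rounding Algorithms

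### 4.1 Ordered Networks

The algorithm applies randomized rounding [14], computes the cheapest fractional repair, and moves that repair to a network with half as many points.

**Theorem 4.1.** *Let $x$ be arc weights on $n$ ordered points that route each of $\delta_1,\dots,\delta_M$. Then there are integer arc weights routing each of these vectors, with total at most $|x|+O(\sqrt{n|x|}+n)$. For rational data they can be found in expected polynomial time.*

*Proof.* We prove the bound $|x|+A\sqrt{n|x|}+Bn$ by induction on $n$, where $A=2+16C_1$ and $B=3+3A^2/4$. The cases $n=1$ and $x=0$ are trivial.

Let $y=\lfloor x\rfloor+\xi$, where the $\xi_e$ are independent Bernoulli variables with means $x_e-\lfloor x_e\rfloor$. Let $\xi'$ be an independent copy of $\xi$. The vector $\xi'-\xi$ has independent symmetric coordinates. So Lemma 3.1, Jensen's inequality and Theorem 3.4 give

$$\mathbb E\rho(y)\le\mathbb E\max_{d\in\mathcal D}\langle\xi'-\xi,d\rangle\le2\,\mathbb E\max_{d\in\mathcal D}\sum_e\varepsilon_e\xi_ed(e)\le2C_1\mathbb E\sqrt{n|\xi|}\le2C_1\sqrt{n|x|}.$$

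The total $|y|$ has mean $|x|$ and variance at most $|x|$. By the inequalities of Markov and Chebyshev, with probability at least $1/4$ we have both $\rho(y)\le4C_1\sqrt{n|x|}$ and $|y|\le|x|+2\sqrt{|x|}$. We compute $\rho(y)$ by linear programming, and repeat the experiment until these hold. We then have $z\ge0$ such that $y+z$ routes every $\delta_m$ and

$$|y|+4|z|\le|x|+A\sqrt{n|x|}.\tag{5}$$

Let $V'$ consist of the first, third, fifth, … points, so that $|V'|\le2n/3$. Replace each arc $(u,v)$ of $z$ by the path $u,u',v',v$, omitting trivial steps. Here $u'$ is the first point of $V'$ at or after $u$, and $v'$ is the last one at or before $v$. The outer steps give weights $z^0$ on arcs between consecutive points, with $|z^0|\le2|z|$. The middle steps give weights $z'$ on $V'$, with $|z'|\le|z|$.

Each $\delta_m$ is now routed by the sum of three flows, bounded by $y$, $z^0$ and $z'$. Let $\delta'_m$ be the net outflow of the third. By induction we obtain integer weights $y'$ on $V'$ that route every $\delta'_m$. Then $y+\lceil z^0\rceil+y'$ routes every $\delta_m$. Its total is at most

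$$|y|+(2|z|+n)+\big(|z|+A\sqrt{n|z|}+\tfrac23Bn\big)\le|y|+4|z|+Bn,$$

where we used $A\sqrt{n|z|}\le|z|+A^2n/4$. Now (5) gives the bound.

The recursion has depth $O(\log n)$, and all constraint matrices have entries $0,\pm1$. If basic solutions are used, each level multiplies the common denominator by a number of polynomial length. So the expected running time is polynomial. □

**Corollary 4.2.** *Let $x$ be arc weights on $n$ ordered points and let $0<\eta\le1$. There are arc weights $y$, supported on $O(n/\eta^2)$ arcs, such that $|y|\le(1+\eta)|x|$ and $\langle y,\chi_U\rangle\ge\langle x,\chi_U\rangle$ for all $U\subseteq V$.*

*Proof.* Assume $x\neq0$, and scale it so that $|x|$ is a sufficiently large constant times $n/\eta^2$. For each $U$, take the net outflow of the flow that equals $x$ on the arcs cut by $U$ and vanishes elsewhere. Weights that route this vector have capacity at least $\langle x,\chi_U\rangle$ out of $U$. Theorem 4.1, applied to all these vectors, gives integer weights of total at most $(1+\eta)|x|$. Their support has at most that size. Now scale back. □

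### 4.2 The Interleaf Distance Constraint

Call a frame $(a,b)$ *long* if $a+c\le b$, and *short* otherwise. Long frames can be treated as arcs. To deal with short frames separately, we allow each row some *free* intervals.

**Lemma 4.3.** *Let $x$ be weights on long frames that use at most $n$ windows. For each row $m$, let $u_m$ assign to each interval a capacity in $\mathbb Z_+\cup\{\infty\}$. Suppose that each row $m$ of $I$ is the sum of a vector carried by $x$ and a non-negative combination of free intervals with coefficients at most $u_m$.*

*Then one can find, in expected polynomial time, integer frame weights $y$ with $|y|\le|x|+O(\sqrt{n|x|}+n)$ such that each row $m$ is the sum of a vector carried integrally by $y$ and a non-negative integer combination of free intervals with coefficients at most $u_m$.*

*Proof.* For each left window $W_a$ in use, create an *entry port* with location $a+c$. For each right window $W_b$ in use, create an *exit port* with location $b$. Write $\lambda(z)$ for the location of a port $z$. Order the ports by location, with entry ports first in case of a tie.

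Each frame of $x$ is now an arc between ports. Each row defines a flow on these arcs that is bounded by $x$. Apply Theorem 4.1 to the net outflows of these flows, obtaining integer weights $\tilde y$. Define $y$ by giving the weight of each arc $(z,z')$ to the frame

$$\big(\max\{1,\lambda(z)-c\},\ \lambda(z')\big).$$

Fix a row $m$. Build a network on the positions and the ports, with the following arcs:

- the arcs between ports, with capacities $\tilde y$;
- the free intervals, with capacities $u_m$;
- uncapacitated arcs from each position to the entry ports of the windows containing it;
- uncapacitated arcs from each exit port to the positions of its window.

This network routes $(\delta_{mn})_n$. As all data are integral, it does so with an integer flow. Decompose this flow into paths and discard the cycles.

Each passage of a path through the ports has the form $\ell,z_0,\dots,z_k,r$ with $k\ge1$. Replace it by the nonempty intervals between consecutive terms of

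$$\ell\le\lambda(z_1)\le\dots\le\lambda(z_{k-1})\le r.$$

The $j$-th step starts in $[\lambda(z_{j-1})-c,\lambda(z_{j-1})]$ and ends in $[\lambda(z_j),\lambda(z_j)+c]$. So it is offered by the frame attached to the arc $(z_{j-1},z_j)$. □

We can now prove our main result.

**Theorem 4.4.** *There are an absolute constant $C$ and a randomized algorithm that, given $I$ and $c$, returns in expected polynomial time a solution of (BOT-P) with beam-on time at most*

$$\min\big\{\,C\cdot LP,\ \ LP+C(\sqrt{N\cdot LP}+cN)\,\big\}.$$

*Proof.* Assume $I\ne0$, and compute optimal fractional frame weights $x$ as in Observation 2.1. We construct two solutions and return the better one.

*The multiplicative bound.* Partition the positions into the *blocks* $W_1,W_{c+2},W_{2c+3},\dots$. Each window meets at most two blocks. Replacing each frame by at most four pairs of blocks, we get weights $x'$ that carry all rows, with $|x'|\le4LP$.

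Call a block *active* if some row has a nonzero difference in it. No interval in use has an end before the first active block. Move every position of a later inactive block to the last position of the preceding active block. This map preserves the order weakly and preserves all net outflows. We may therefore assume that $x'$ uses only active blocks. Differences are integers, so the frames involving any one active block weigh at least 1. Hence there are at most $2|x'|$ active blocks.

Frames formed by two different blocks are long. Apply Lemma 4.3 to them, declaring each interval with both ends in one block to be free, with infinite capacity. We obtain integer weights $y$ with $|y|=O(LP)$.

It remains to deliver the free intervals. For a row $m$ and a block $P$, those in $P$ sum to a non-negative integer vector. Let $t_{mP}$ be the sum of its positive differences, so that the vector is a sum of $t_{mP}$ intervals within $P$. By flow conservation, $t_{mP}$ is at most $\sum_{n\in P}(\delta_{mn})_+$ plus the number of intervals of row $m$ that are carried by $y$ and end in $P$. Consequently,

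$$t_{mP}\le x'(\text{frames with left window }P)+y(\text{frames whose right window meets }P).$$

The right side does not depend on $m$, and its sum over $P$ is at most $|x'|+2|y|$. Add weight $\max_mt_{mP}$ to the frame whose two windows equal $P$. All rows are now carried integrally, with total weight $O(LP)$.

*The additive bound.* Return to $x$. Let $g_m(J)$ be the amount of the interval $J$ that row $m$ assigns to short frames. Apply Lemma 4.3 to the long frames, with $n=N+1$ and $u_m=\lceil g_m\rceil$.

To deliver the free intervals, first round up $x$ on the short frames, of which there are at most $c(N+1)$. By the integrality of the transportation problem, these frames can integrally supply $\lfloor g_m(J)\rfloor$ copies of every $J$ to row $m$. At most one more copy of each $J$ is needed. Short frames offer only intervals of length less than $2c$, and there are at most $2cN$ of those. For each such interval $[\ell,r)$, add weight 1 to the frame $(\ell,r)$; this serves all rows at once.

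The total weight is $LP+O(\sqrt{N\cdot LP}+N+cN)$. If $LP\ge N$, the term $N$ is absorbed by $\sqrt{N\cdot LP}$. If $LP<N$, the first solution already has weight $O(\sqrt{N\cdot LP})$. □

For fixed $c$, the same distinction between $LP\ge N$ and $LP<N$ absorbs the term $cN$. Together with Theorems 2.3 and 2.4, this gives the following.

**Corollary 4.5.** *Fix $c\ge0$. Then (BOT-P) has a randomized constant-factor approximation algorithm, and it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Every matrix satisfies $OPT-LP=O(\sqrt{N\cdot LP})$, and the matrices of Theorem 2.4 with $k$ large attain this order.* □

### 4.3 The Interleaf Motion Constraint

Suppose that the interleaf motion constraint is also imposed, again only between adjacent open rows. Splitting each segment into its odd and its even rows satisfies this constraint and at most doubles the beam-on time. In the decomposition used in Proposition 2.2, every interval covers the column just before $z$, so the constraint already holds there. We conclude with the following result.

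**Proposition 4.6.** *When both constraints are imposed on open rows only, minimizing the beam-on time is APX-hard for every fixed $c$. For arbitrary $c$, it can be approximated within the factor $2C$ in expected polynomial time.* □
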